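# Hidden Sample Selection

Claude

*Autonomous unpublished manuscript*

**Abstract**

Can an evaluator gain from sample selection that she knows nothing about? We study location experiments with smooth, strictly logconcave noise of full support, in which the evaluator sees the $n$ highest draws of a presample that contains $m$ more draws than she believes. With $n=1$, the hidden draws benefit her in every monotone decision problem with finitely many actions if and only if the log-odds of $F^m$ are convex, where $F$ is the noise distribution. They benefit her at every sample size if a curvature index of the noise density is everywhere at least $m$. Conversely, benefit at every sample size requires this inequality in each tail and on average, so the criterion is exact when the index is monotone or single-peaked. For inference on the scale of a density proportional to $e^{-|y|^p}$, the condition is $m\leqslant p$ at each sample size: one hidden draw for exponential lifetimes, two for a normal variance. For a normal mean, no number of hidden draws is beneficial in all problems. The same thresholds apply to a rational evaluator who is uncertain about the presample size.

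*Keywords:* Selection neglect; Comparison of experiments; Order statistics; Persuasion; Welfare

*JEL codes:* D82, D83, C44, C90

## 1 Introduction

A reader of empirical work seldom knows how much data was collected before the reported data was chosen. Suppose that a supplier tests six components and reports the five longest lifetimes, and that the buyer treats them as five random draws. The buyer overestimates durability. Does she also make worse decisions than she would with an honest sample of five? What if the supplier tested seven?

Di Tillio, Ottaviani, and Sørensen (2018, 2021), henceforth DOS, show that selection can improve decisions in all monotone problems, for instance when noise is normal. Their theorems assume that the evaluator knows the extent of selection and corrects for it. We ask how far this assumption can be dropped. We compare two scenarios in which the evaluator uses the same decision rule:

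- **Anticipated Experiment.** She sees the $n$ highest of $k\geqslant n$ draws, knows this, and decides optimally. The leading case is $k=n$, a random sample.
- **Hidden Selection.** She sees the $n$ highest of $k+m$ draws, but still believes that there were $k$.

Consider a single exponential observation, with mean 1 in a low state and mean 2 in a high state. The evaluator accepts or rejects, and the two errors are equally costly. With a uniform prior she accepts above $2\log 2$ and errs with probability $3/8$. Now let the observation secretly be the larger of two. The false positive rate rises from $1/4$ to $7/16$ and the false negative rate falls from $1/2$ to $1/4$. Her error probability drops to $11/32$.

The uniform prior is not responsible. Take any prior under which the data can affect her decision, and let $q$ be the probability that an honest observation is accepted in the high state. One hidden draw changes her payoff by a positive multiple of $q^2(1-q)^2$, so it always helps. Two hidden draws change it by a positive multiple of $q^2(1-q)^2(2-2q-q^2)$, which is negative for $q>\sqrt3-1$. In this example the evaluator can be fooled by exactly one draw and be sure to gain.

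We explain this threshold for location experiments, and hence for scale experiments, with smooth, strictly logconcave noise of full support. Say that hidden draws *help* if they weakly raise the evaluator's true expected payoff in every monotone problem with finitely many actions, whatever her prior.

Theorem 1 settles the case $n=1$. There, $m$ hidden draws help if and only if $F^m$ has convex log-odds. The logistic distribution plays the role that the Gumbel distribution plays under anticipated selection.

Our main results concern arbitrary sample sizes, where this criterion is no longer enough. We attach to the noise density a curvature index $\kappa(x)$, defined when the log-density has a finite slope at $-\infty$. Theorem 2 shows that $m$ hidden draws help for all $n$ and $k$ if $\kappa\geqslant m$ everywhere. Theorem 3 shows how little room for improvement remains. Help at even one sample size requires a finite slope and $\kappa\geqslant m$, as an upper limit, in the lower tail. Help at all sample sizes also requires the inequality in the upper tail and on average. When $\kappa$ is monotone or single-peaked, the two theorems give an exact characterization.

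The index is constant in familiar scale families. An evaluator making inference on a normal variance, who is secretly shown the $n$ largest absolute values out of $n+2$, does at least as well as with an honest sample in every monotone problem and for every $n$. With $n+3$ this fails for every $n$. For a normal mean, the leading example in DOS, it fails already with $n+1$. Finally, we show that hidden draws help exactly when a rational evaluator gains from every probability of their being taken.

**Related Literature.** The closest work is Section 6 of DOS (2018). They show that an unwary evaluator is indifferent between one random draw and the higher of two in a simple hypothesis test with symmetric noise and a prior that leaves her indifferent between the actions. They note that with normal noise she gains if her prior favors rejection. They also give examples in which uncertainty about the presample size harms a rational evaluator. Hoffmann, Inderst, and Ottaviani (2020) compare the welfare of wary and unwary receivers in a model of selective disclosure of attributes. Farina, Fréchette, Ispano, Lizzeri, and Perego (2026) find in the laboratory that receivers react too optimistically to selected evidence. Di Tillio, Ottaviani, and Sørensen (2026) extend the comparisons with a known presample size to intermediate order statistics and to blocks. We know of no earlier condition under which unanticipated selection is beneficial across all monotone problems, for any sample size.

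Our decision problems are those of Karlin and Rubin (1956) and Lehmann (1988). Lemma 1 is a version of the interval dominance argument of Quah and Strulovici (2009). Distributions with convex log-odds are known in reliability theory (Zimmer, Wang, and Pathak, 1998). The use of likelihood ratio moments to obtain necessary conditions in large samples is standard in the comparison of experiments; see Mu, Pomatto, Strack, and Tamuz (2021).

## 2 Statistical Setup

An evaluator with prior $\pi$ on a state $\theta\in\mathbb R$ chooses among actions $a_1<\dots<a_L$. Action $a_j$ gives a $\pi$-integrable payoff $u_j(\theta)=u(\theta,a_j)$. The problem is *monotone* if there are states $\theta_1\leqslant\dots\leqslant\theta_{L-1}$ such that $u_{j+1}-u_j$ is nonpositive for $\theta\leqslant\theta_j$ and nonnegative for $\theta>\theta_j$. A *simple hypothesis test* is a monotone problem with two states and two actions. Two actions are *equivalent* if their payoffs agree $\pi$-almost everywhere. Monotonicity of functions is meant in the weak sense unless we say otherwise.

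**Data.** Draws have the form $\theta+\varepsilon_i$. The noise terms are i.i.d. and independent of $\theta$, with distribution function $F$ and density $f$. Throughout the paper,

$$f \text{ is positive and twice continuously differentiable on }\mathbb R,\qquad (\log f)''<0 .$$

In particular, $f$ is bounded and $F$ is logconcave.

**The Unwary Evaluator.** The evaluator believes that the reported sample $z=(z_1,\dots,z_n)$ consists of the $n$ highest of $k\geqslant n$ draws. Up to a constant, her likelihood is

$$p_\theta(z)=F(\min z-\theta)^{k-n}\prod_{i=1}^n f(z_i-\theta). \tag{1}$$

She chooses $\sigma(z)$, the largest action that maximizes $\int u(\theta,a)p_\theta(z)\,d\pi(\theta)$. By Lemma 2 in the appendix, the way she breaks ties does not affect her expected payoff, and $\sigma$ is increasing. Reporting the highest draws is therefore optimal for a researcher who wants high actions.

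**Helping and Hurting.** Let $U(K)$ be the true expected payoff from $\sigma$ when the report consists of the $n$ highest of $K$ draws. For an integer $m\geqslant1$, we say that *$m$ hidden draws help at $(n,k)$* if

$$U(k+m)\geqslant U(k)\quad\text{in every monotone problem.}$$

They *hurt at $(n,k)$* if the reverse inequality holds in every monotone problem.

The benchmark $U(k)$ is the optimal payoff in the anticipated experiment. A rational evaluator can always imitate an unwary one, so helping is a stronger property than the benefit from anticipated selection studied by DOS.

## 3 Welfare Impact of Hidden Selection

We begin with a single reported observation, where the answer has a simple form. We then give a sufficient condition for all sample sizes, followed by necessary conditions.

### 3.1 One-Dimensional Samples

Write $\operatorname{logit}v=\log(v/(1-v))$.

**Theorem 1.** *Let $n=1$ and fix any $k$ and $m$. Then $m$ hidden draws help (resp. hurt) at $(1,k)$ if and only if $\operatorname{logit}F^m$ is convex (resp. concave).*

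To see why, consider a test with cutoff $\tau$. In state $\theta$, hidden selection raises the acceptance probability by $F^k(1-F^m)$, evaluated at $\tau-\theta$. The evaluator set the cutoff so that the gain and the loss from acceptance balance when states are weighted by $fF^{k-1}$. She therefore gains when the ratio of these two quantities is larger in the higher state. The ratio is the reciprocal of

$$R_m=\frac{f}{F(1-F^m)}=\frac1m\,(\operatorname{logit}F^m)'. \tag{2}$$

The anticipated presample size cancels.

**Neutral Distributions.** The noise distribution $F(x)=(1+e^{-x})^{-1/m}$ makes $m$ hidden draws irrelevant for welfare in every monotone problem. For $m=1$ this is the logistic distribution. The indifference result of DOS (2018) is the special case in which $R_1$ is symmetric and the cutoff places the two states at mirror-image points.

### 3.2 General Samples

With $n\geqslant2$, the hidden draws can displace any number of observations up to $\min\{m,n\}$, and the evaluator's cutoff becomes a surface. What matters now is how unfavorable a discarded observation can be. This is measured by

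$$\rho=\lim_{x\to-\infty}\frac{f'(x)}{f(x)}\in(0,\infty].$$

When $\rho<\infty$, the score $-f'/f$ is bounded below by $-\rho$. In that case define

$$s(x)=\rho-\frac{f'(x)}{f(x)}>0,\qquad \kappa(x)=\frac{s'(x)}{\rho\, s(x)} . \tag{3}$$

Thus $s$ is the excess of the score over its infimum, and the *tolerance index* $\kappa$ is the growth rate of this excess in units of $\rho$. Writing $f(x)=e^{\rho x-\psi(x)}$, we have $\psi'=s$. The inequality $\kappa\geqslant m$ says that $\psi$ is a convex function of $e^{m\rho x}$.

**Theorem 2.**

*(a) Suppose that $\rho<\infty$ and $\kappa(x)\geqslant m$ for all $x$. Then any number of hidden draws from $1$ to $m$ helps at every $(n,k)$. The gain is strict in any problem in which, with positive probability, the hidden draws change the evaluator's action to a nonequivalent one.*

*(b) Every number of hidden draws hurts at every $(n,k)$ if and only if $\operatorname{logit}F$ is concave. In that case $U(K)$ is decreasing in $K\geqslant k$.*

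The proof of (a) treats the $m$ hidden draws as one block. Hold fixed the anticipated draws and the spacings within the block, and slide the block up from $-\infty$. The report rises continuously, and at finitely many positions the evaluator switches to a higher action. At each such position she believes that she is indifferent. The true probability of passing that position differs from her likelihood by a state-dependent weight, and the switch benefits her if the weight increases with the state.

The weight has two parts. The first accounts for the $m$ observations that she does not know were discarded. It falls with the state, but no faster than $e^{-m\rho\theta}$. The second is the reciprocal hazard rate of the block. When $\kappa\geqslant m$, it rises at least as fast as $e^{m\rho\theta}$.

### 3.3 Limits to the Benefit

Let $\mathcal I=\int (f')^2/f$ be the Fisher information of one draw. When $\rho<\infty$, we have $\mathrm E[s(\varepsilon)]=\rho$, and integration by parts gives $\mathrm E[s'(\varepsilon)]=\mathcal I$. Hence

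$$\frac{\mathcal I}{\rho^2}=\frac{\mathrm E[s(\varepsilon)\kappa(\varepsilon)]}{\mathrm E[s(\varepsilon)]}$$

is a weighted average of the tolerance index.

**Theorem 3.**

*(a) Suppose that, for some $(n,k)$, we have $U(k+m)\geqslant U(k)$ in every simple hypothesis test. Then*

$$\rho<\infty\qquad\text{and}\qquad \limsup_{x\to-\infty}\kappa(x)\geqslant m .$$

*(b) Suppose that this hypothesis holds with $k=n$ for infinitely many $n$. Then, in addition, $s$ is unbounded,*

$$\limsup_{x\to+\infty}\kappa(x)\geqslant m,\qquad\text{and}\qquad \mathcal I/\rho^2\geqslant m .$$

Part (a) comes from evaluators who reject only after very low reports. Selection almost eliminates these reports, so it harms such evaluators unless very low draws all carry nearly the same likelihood ratio.

For intuition on the last inequality in (b), consider a large sample. The $m$ discarded draws have scores close to $-\rho$, so omitting them biases the total score by about $m\rho$. In exchange, the presample holds $m\mathcal I$ additional units of information. The inequality says that the squared bias must not exceed the added information.

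A quasiconcave function on $\mathbb R$ has limits at both ends, and its infimum is the smaller of the two. Theorems 2 and 3 therefore give the following.

**Corollary 1.** *If $\rho=\infty$, no number of hidden draws helps at any $(n,k)$. If $\rho<\infty$ and $\kappa$ is quasiconcave, then $m$ hidden draws help at every $(n,k)$ if and only if*

$$m\leqslant\inf_x\kappa(x).$$

*If $\rho<\infty$ and $\kappa$ is increasing, in particular if it is constant, this inequality is necessary and sufficient at each given $(n,k)$.*

**Examples.** The results classify the standard noise distributions as follows.

| Noise | $\rho$ | $\kappa$ | Effect of $m$ hidden draws |
|---|---|---|---|
| Normal | $\infty$ | undefined | never help |
| Gumbel, $F=\exp(-e^{-x})$ | $\infty$ | undefined | always hurt |
| Logistic | $1$ | $1-F$ | always hurt; neutral if $n=m=1$ |
| Log-gamma, $f\propto\exp(\alpha x-e^x)$ | $\alpha$ | $1/\alpha$ | help if and only if $m\leqslant1/\alpha$ |

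In the Gumbel case $R_1=t/(1-e^{-t})$ with $t=e^{-x}$, which decreases in $x$.

Helping and hurting behave differently as the sample grows. If one hidden draw hurts with $n=1$, it hurts with every $n$. By contrast, the neutral distributions of Section 3.1 have bounded $s$. They satisfy the criterion for helping with $n=1$, yet by Theorem 3(b) the hidden draws fail to help at $(n,n)$ for all large $n$.

**Irregular Indices.** Some shape restriction is needed in Corollary 1. For $m=1$, the proof of Theorem 2(a) uses the condition on $\kappa$ only to show that $e^{\rho x}(1-F(x))/f(x)$ is decreasing. This is the same as $h\geqslant s$, where $h=f/(1-F)$ is the hazard rate.

Take $f\propto\exp(x-e^{2x}/2)$. Then $h/s>1$ by Mills' inequality, and $h/s\to\infty$ at $-\infty$. Change $s$ by at most $\eta$ on $(0,1)$, keeping $s'$ continuous and positive but making it nearly zero at one point. The ratio $h/s$ changes by a factor $1+O(\eta)$ on $(-\infty,1]$ and is unchanged elsewhere. For small $\eta$, one hidden draw still helps at every $(n,k)$, although $\inf\kappa<1$. For indices with such interior dips, we do not have a necessary and sufficient condition covering all sample sizes.

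## 4 Applications

### 4.1 Inference on a Scale Parameter

Let the draws be $e^\theta Y_i$, where $Y_i$ has density $g$ on $(0,\infty)$. Taking logarithms gives a location experiment and preserves the ranking of the draws. This also covers data symmetric about zero with selection on absolute values, because the signs carry no information.

**Proposition 1.**

*(a) Suppose that $g(y)=\exp(-\varphi(y^m))$, where $\varphi$ is convex, strictly increasing and twice continuously differentiable on $(0,\infty)$. Then $m$ hidden draws help at every $(n,k)$.*

*(b) If $g(y)\propto e^{-y^p}$ with $p>0$, then $m$ hidden draws help at a given $(n,k)$ if and only if $m\leqslant p$.*

*(c) If $g$ is a gamma density with shape $\alpha$, they help at a given $(n,k)$ if and only if $m\alpha\leqslant1$.*

By (a), one hidden draw helps in every scale family with a smooth, strictly decreasing, logconcave density on $(0,\infty)$. By (b), the limit is one draw for exponential lifetimes. The same holds for Weibull lifetimes of known shape, which are powers of exponential ones. The limit is two draws for the variance of a normal distribution with known mean. Letting $p$ grow gives experiments that tolerate any prescribed number of hidden draws.

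### 4.2 Symmetric Noise

The benefit of hidden selection relies on skewness: low draws must be nearly interchangeable, while high draws must be very informative. Symmetry works against this.

**Proposition 2.** *Suppose that $f$ is symmetric.*

*(a) With $n=1$, $m$ hidden draws help if and only if $m=1$ and the noise is logistic.*

*(b) For each $m$ and all sufficiently large $n$, there is a simple hypothesis test in which $m$ hidden draws make an evaluator who expects a random sample strictly worse off.*

*(c) If the noise is normal, then for every $n$, $k$ and $m$ there is a simple hypothesis test with $U(k+m)<U(k)$.*

Thus anticipation cannot be dropped from the normal case of the DOS theorems, even for one extra draw in an arbitrarily large sample.

## 5 Uncertain Selection

Between full knowledge and complete unawareness lies a rational evaluator who does not know the presample size. Suppose that it equals $k+N$, where $N$ has distribution $\nu$ on $\{0,\dots,m\}$ and is independent of the state and the draws. The $n$ highest draws are reported. Let $W(\nu)$ be the payoff of an evaluator who knows $\nu$ and decides optimally.

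**Proposition 3.** *Fix a monotone problem. Then $W(\nu)\geqslant U(k)$ for every $\nu$ if and only if $U(k+j)\geqslant U(k)$ for $j=1,\dots,m$. If $U(k+j)<U(k)$, then a sufficiently small positive probability of $N=j$, with $N=0$ otherwise, gives $W(\nu)<U(k)$.*

Rationality cannot protect the evaluator against rare selection, because her adjustment to a rare event has no first-order value. Our thresholds therefore also say when the benefit of selection survives arbitrary uncertainty. For a normal variance, every distribution of the presample size on $\{n,n+1,n+2\}$ is at least as good as a random sample, and the statement is false for $\{n,\dots,n+3\}$. For a normal mean, selection that is known to occur is always beneficial, by DOS. Yet in a suitable test, the same selection occurring with a small known probability is strictly harmful.

As DOS observe, the optimal rule under uncertainty need not be monotone, so maximal selection need not be an equilibrium. The guarantee $W(\nu)\geqslant U(k)$ is attained by the monotone rule $\sigma$. It remains available against a strategic researcher if the evaluator commits to that rule.

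## 6 Conclusion

An evaluator need not understand selection in order to gain from it, but the gain is assured only within narrow limits. For smooth, strictly logconcave noise of full support, we characterized these limits completely with one reported observation, and at all sample sizes when the tolerance index is quasiconcave. In the common scale families they do not depend on the sample size. Two questions remain: the exact criterion for indices with interior dips, and the extension beyond location and scale experiments.

## A Proofs

**Lemma 1.** *Consider a monotone problem and a finite measure $\mu$ on states. Let $\gamma>0$, suppose that all $u_l$ and $\gamma u_l$ are $\mu$-integrable, and let $i<j$.*

*(a) If $a_j$ maximizes $\int u\,d\mu$ and $\gamma$ is increasing, then $\int(u_j-u_i)\gamma\,d\mu\geqslant0$. If $\gamma$ is strictly increasing, equality requires $u_i=u_j$ $\mu$-almost everywhere.*

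*(b) If $a_i$ maximizes $\int u\,d\mu$ and $\gamma$ is decreasing, then $\int(u_j-u_i)\gamma\,d\mu\leqslant0$.*

**Proof.** Let $T_y=\{\gamma>y\}$ and $D(y)=\int_{T_y}(u_j-u_i)\,d\mu$. The integral in the statement equals $\int_0^\infty D(y)\,dy$.

In (a), $T_y$ is an upper set. For each index $r$, either $T_y\subseteq(\theta_r,\infty)$ or $T_y^c\subseteq(-\infty,\theta_r]$, and the first alternative holds on an initial segment of indices. So there is $l\in\{i,\dots,j\}$ with $u_l\geqslant u_i$ on $T_y$ and $u_j\leqslant u_l$ on $T_y^c$. Hence

$$D(y)\geqslant\int_{T_y}(u_j-u_l)\,d\mu\geqslant\int(u_j-u_l)\,d\mu\geqslant0 .$$

The function $D$ is right-continuous, so equality in (a) forces $D\equiv0$. If $\gamma$ is strictly increasing, every half-line $(c,\infty)$ is one of the sets $T_y$, and then $u_i=u_j$ almost everywhere.

In (b), $T_y$ is a lower set. There is $l\in\{i,\dots,j\}$ with $u_j\leqslant u_l$ on $T_y$ and $u_l\geqslant u_i$ on $T_y^c$. Hence $D(y)\leqslant\int(u_l-u_i)\,d\mu\leqslant0$. □

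**Lemma 2.** *The rule $\sigma$ is increasing. Along any continuous increasing path of reports it is a right-continuous step function, and at each jump both the old and the new action are optimal. The set of reports at which two nonequivalent actions are optimal has Lebesgue measure zero.*

**Proof.** If $z'\geqslant z$, then $\gamma(\theta)=p_\theta(z')/p_\theta(z)$ is increasing, by logconcavity of $f$ and $F$. Apply Lemma 1(a) with $d\mu=p_\theta(z)\,d\pi$. At $z'$, the action $\sigma(z)$ is at least as good as every lower action, so $\sigma(z')\geqslant\sigma(z)$.

Since $p$ is bounded and continuous, $\int u(\theta,a)p_\theta(z)\,d\pi$ is continuous in $z$. Both one-sided limits of $\sigma$ along a path are therefore optimal. The right limit equals the value of $\sigma$, because $\sigma$ is increasing and selects the largest optimal action.

Finally, if $z'=z+(t,\dots,t)$ with $t>0$, then $\gamma$ is strictly increasing. By Lemma 1(a), two nonequivalent actions cannot both be optimal at both points. Each line parallel to the diagonal thus contains finitely many reports with such ties, and Fubini's theorem applies. □

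For a jump of $\sigma$ at position $\tau$ of a path, write $\Delta_\tau(\theta)$ for the payoff of the new action minus that of the old action.

**Proof of Theorem 1.** Sum over the jumps $\tau$ of $\sigma$ on $\mathbb R$. By (1) and (2),

$$U(k+m)-U(k)=\sum_\tau\int\Delta_\tau(\theta)\,[F^k-F^{k+m}](\tau-\theta)\,d\pi=\sum_\tau\int\frac{\Delta_\tau(\theta)\,p_\theta(\tau)}{R_m(\tau-\theta)}\,d\pi .$$

If $R_m$ is increasing (decreasing), then $1/R_m(\tau-\theta)$ is increasing (decreasing) in $\theta$. Each term is then nonnegative (nonpositive) by Lemmas 1 and 2.

Conversely, take any $\theta_L<\theta_H$ and any $\tau$. In the test with equally costly errors, choose the prior that makes the evaluator indifferent at $\tau$. Her cutoff is $\tau$, and the displayed difference is a positive multiple of $1/R_m(\tau-\theta_H)-1/R_m(\tau-\theta_L)$. Since the three points are arbitrary, monotonicity of $R_m$ is necessary. □

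The next lemma is the multidimensional version of this formula. For a vector of spacings $d=(d_1,\dots,d_m)$ with $0=d_1>\dots>d_m$, define

$$B_d(t)=\prod_{l=1}^m f(t+d_l),\qquad \bar B_d(t)=\int_t^\infty B_d(v)\,dv .$$

**Lemma 3.** *Let $K\geqslant k$. The difference $U(K+m)-U(K)$ is an integral, with respect to a nonnegative measure, of terms*

$$\int(u_j-u_i)(\theta)\,p_\theta(z)\,\gamma(\theta)\,d\pi(\theta),$$

*where $i<j$, both $a_i$ and $a_j$ are optimal at the report $z$, and*

$$\gamma(\theta)=F(b-\theta)^{K-k+r}\prod_{l=r+1}^m f(\tau+d_l-\theta)\cdot\frac{\bar B_d(\tau-\theta)}{B_d(\tau-\theta)} \tag{4}$$

*for some spacings $d$, some $1\leqslant r\leqslant m$, and some $\tau\geqslant b=\min z$.*

**Proof.** Call the first $K$ draws $x_1,\dots,x_K$ *original*; we may assume that they are distinct. Write the other $m$ draws in decreasing order as $t+d_1,\dots,t+d_m$. In state $\theta$, the density of $(x,d,t)$ is $m!\,B_d(t-\theta)\prod_i f(x_i-\theta)$.

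Fix $(x,d)$, and let $Z(t)$ list the $n$ highest of all $K+m$ numbers. This path is continuous and increasing. For low $t$ it lists the $n$ highest original draws. The payoff change due to the added draws is therefore $\sum_{\tau\leqslant t}\Delta_\tau(\theta)$, where $\tau$ runs over the jumps of $\sigma(Z(\cdot))$. Integrating over $t$,

$$U(K+m)-U(K)=m!\iint\sum_\tau\int\Delta_\tau(\theta)\,\bar B_d(\tau-\theta)\prod_{i=1}^K f(x_i-\theta)\,d\pi\,dx\,dd . \tag{5}$$

All changes in the order of integration are justified by $\sum_\tau|\Delta_\tau|\leqslant\sum_j|u_{j+1}-u_j|$.

We now classify the jumps. At a jump $\tau$, rank the $K+m$ numbers, breaking ties in favor of original draws. Let $S$ index the original draws among the top $n$, and let $r=n-|S|$. At $\tau$ and just to its left, $Z(t)$ coincides, up to order, with

$$Z^S(t)=(x_S,\;t+d_1,\dots,t+d_r).$$

Thus $r\geqslant1$, and $\tau$ is a jump of $\sigma(Z^S(\cdot))$ between the same two actions.

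The jumps of $\sigma(Z^S(\cdot))$ depend only on $(x_S,d)$. Take one of them, $\tau$, and put $z=Z^S(\tau)$ and $b=\min z$. It is a jump of $\sigma(Z(\cdot))$ with index set $S$ exactly when two conditions hold:

1. $\tau+d_{r+1}\leqslant b$, if $r<m$;
2. $x_i<b$ for every $i\notin S$.

Only the second condition involves the $K-n+r$ original draws outside $S$. Integrating them out of (5) gives the factor $F(b-\theta)^{K-n+r}$.

Consequently, (5) equals $m!$ times a sum over $S$, an integral over $(x_S,d)$, and a sum over the jumps satisfying the first condition, of

$$\int\Delta_\tau(\theta)\,F(b-\theta)^{K-n+r}\,\bar B_d(\tau-\theta)\prod_{i\in S}f(x_i-\theta)\,d\pi .$$

By (1), the factor multiplying $\Delta_\tau$ is $p_\theta(z)\gamma(\theta)$, with $\gamma$ as in (4). It is bounded in $\theta$. Both actions are optimal at $z$ by Lemma 2. □

**Proof of Theorem 2.** (a) If $\kappa\geqslant m$, the same inequality holds for every smaller integer, so it suffices to consider exactly $m$ hidden draws. Apply Lemma 3 with $K=k$. Put $c=m\rho$ and write (4) as

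$$\gamma(\theta)=\big[e^{\rho\theta}F(b-\theta)\big]^r\prod_{l=r+1}^m\big[e^{\rho\theta}f(\tau+d_l-\theta)\big]\cdot\left[e^{-c\theta}\,\frac{\bar B_d(\tau-\theta)}{B_d(\tau-\theta)}\right].$$

The function $\psi(x)=\rho x-\log f(x)$ is strictly increasing. So $e^{\rho\theta}f(y-\theta)=e^{\rho y-\psi(y-\theta)}$ is strictly increasing in $\theta$ for each $y$. Integrating over $y\leqslant b$, so is $e^{\rho\theta}F(b-\theta)$.

For the last bracket, $\kappa\geqslant m$ means that $e^{-cx}\psi'(x)$ is increasing. Hence $\psi(x)=\varphi(e^{cx})$ with $\varphi$ convex. It follows that $B_d(t)$ is proportional to $\exp(ct-\chi(e^{ct}))$, where $\chi(y)=\sum_l\varphi(e^{cd_l}y)$ is convex. The substitution $y=e^{cv}-e^{ct}$ gives

$$e^{ct}\,\frac{\bar B_d(t)}{B_d(t)}=\frac1c\int_0^\infty\exp\Big(-\big[\chi(e^{ct}+y)-\chi(e^{ct})\big]\Big)\,dy .$$

By convexity of $\chi$, this is decreasing in $t$. Setting $t=\tau-\theta$ shows that the last bracket is increasing in $\theta$.

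Since $r\geqslant1$, the weight $\gamma$ is strictly increasing. By Lemma 1(a), every term in Lemma 3 is nonnegative, and it is positive when the two actions are nonequivalent. If the hidden draws produce a nonequivalent action with positive probability, jumps between nonequivalent actions occur for a set of $(x,d)$ of positive measure. The gain is then strict.

(b) Necessity follows from Theorem 1. For sufficiency, apply Lemma 3 with one added draw and any $K\geqslant k$. Then

$$\gamma(\theta)=F(b-\theta)^{K-k}\cdot\frac{F(b-\theta)}{F(\tau-\theta)}\cdot\frac1{R_1(\tau-\theta)} .$$

The first factor is decreasing in $\theta$. So is the second, because $b\leqslant\tau$ and $F$ is logconcave. So is the third, because $R_1$ is decreasing. Lemma 1(b) gives $U(K+1)\leqslant U(K)$. □

**Proof of Theorem 3.** Consider states $0$ and $\delta>0$. Let $P_\theta$ and $P_\theta^+$ be the laws of the report with presample sizes $k$ and $k+m$, and let $\mathrm E_\theta$ denote expectation under $P_\theta$. Then

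$$\frac{dP_\theta^+}{dP_\theta}(z)=C\,F(\min z-\theta)^m,\qquad C=\binom{k+m}{n}\Big/\binom kn . \tag{6}$$

Put $\ell(x)=f(x-\delta)/f(x)$ and $\Lambda=p_\delta/p_0$. Both are increasing. With equally costly errors and prior odds $c$ in favor of state $0$, the evaluator accepts when $\Lambda\geqslant c$. The hypothesis implies that, for all $c>0$,

$$\big[P^+_\delta(\Lambda\geqslant c)-P_\delta(\Lambda\geqslant c)\big]-c\,\big[P_0^+(\Lambda\geqslant c)-P_0(\Lambda\geqslant c)\big]\geqslant0 . \tag{7}$$

*Part (a).* Take $\delta=1$. Passing to complements in (7) and dropping $P_\delta^+(\Lambda<c)\geqslant0$ gives

$$\mathrm E_0(c-\Lambda)^+\leqslant c\,P_0^+(\Lambda<c). \tag{8}$$

Define $H(v)=\mathrm E_0(e^v-\Lambda)^+$. This function is locally absolutely continuous, with $H(v)\leqslant e^v$ and $H'(v)=e^vP_0(\Lambda<e^v)$ almost everywhere. Also define the strictly increasing function

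$$w(b)=\log\Lambda(b,\dots,b)=n\log\ell(b)+(k-n)\log\frac{F(b-1)}{F(b)} .$$

If $v\leqslant w(b)$, then $\Lambda(z)<e^v$ implies $\min z<b$. So (6) and (8) give

$$H(v)\leqslant C\,F(b)^m\,H'(v)\qquad\text{for almost every } v\leqslant w(b). \tag{9}$$

Choose $b_i$ with $F(b_i)=2^{-i}$. Put $g_i=w(b_i)-w(b_{i+1})>0$ and $v_i=w(b_i)-g_i/2$. All reported values lie below $b_{i+1}$ with $P_0$-probability $2^{-(i+1)k}$, and then $\Lambda\leqslant e^{w(b_{i+1})}$. Therefore

$$H(v_i)\geqslant e^{v_i}\,(1-e^{-g_i/2})\,2^{-(i+1)k}.$$

Integrate $H'/H\geqslant2^{im}/C$ from $v_i$ to $w(b_i)$, and use $H(w(b_i))\leqslant e^{v_i+g_i/2}$. This yields

$$\frac{g_i}2\left(\frac{2^{im}}C-1\right)\leqslant-\log(1-e^{-g_i/2})+(i+1)k\log2 .$$

If $g_i\geqslant2^{-im}$, the first term on the right is at most $\log(4\cdot2^{im})$. In either case, then, $g_i=O(i\,2^{-im})$. Summing over the indices from $i$ onward, $w(-\infty)$ is finite and

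$$w(b_i)-w(-\infty)=O(i\,2^{-im}). \tag{10}$$

Now $w\leqslant n\log\ell$ and $\log\ell(-\infty)=-\rho$, so $\rho<\infty$. Both terms of $w$ are increasing, and

$$\log\ell(b)+\rho=\int_{b-1}^bs\geqslant s(b-1).$$

Thus (10) gives $s(b_i-1)=O(i\,2^{-im})$. By l'Hôpital's rule $\log F(x)/x\to\rho$ at $-\infty$, so $b_i\sim-i\log2/\rho$. Hence

$$\liminf_{i\to\infty}\frac{\log s(b_i-1)}{b_i-1}\geqslant m\rho .$$

If $\limsup_{x\to-\infty}\kappa<m$, then $(\log s)'\leqslant\beta$ on a lower half-line, for some $\beta<m\rho$. This gives $\limsup_{x\to-\infty}\log s(x)/x\leqslant\beta$, a contradiction.

*Part (b).* Now $k=n$ and $\Lambda=\prod_i\ell(z_i)$. By part (a), $\lambda:=\inf\ell=e^{-\rho\delta}$ is positive. Fix $\alpha>0$, $\alpha\neq1$, such that $M(\alpha)=\int\ell^\alpha f$ is finite.

Multiply (7) by $c^{\alpha-2}$ and integrate over $c\geqslant\lambda^n$. Since $\Lambda\geqslant\lambda^n$, the constants of integration cancel within each bracket. Using (6) and $dP_\delta=\Lambda\,dP_0$, we obtain

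$$\frac1{\alpha(\alpha-1)}\,\mathrm E_0\Big[\Lambda^\alpha\Big(\alpha\,C\,F(\min z-\delta)^m+(1-\alpha)\,C\,F(\min z)^m-1\Big)\Big]\geqslant0 . \tag{11}$$

Let $Q$ be the distribution function with density $\ell^\alpha f/M(\alpha)$. Weighting by $\Lambda^\alpha/M(\alpha)^n$ turns the report into $n$ independent draws from $Q$. Here $C=\binom{n+m}m$, so $C\,Q^m$ times the density of the minimum of these draws is the density of $\xi_n$, the $(m+1)$th lowest of $n+m$ draws from $Q$. Thus (11) reads

$$\frac{\mathrm E[\Phi(\xi_n)]-1}{\alpha-1}\geqslant0,\qquad \Phi(b)=\frac{\alpha F(b-\delta)^m+(1-\alpha)F(b)^m}{Q(b)^m}.$$

As $b\to-\infty$, we have $F(b-\delta)/F(b)\to\lambda$ and $Q(b)/F(b)\to\lambda^\alpha/M(\alpha)$. So $\Phi$ is continuous with finite limits at both ends, and hence bounded. Since $\xi_n\to-\infty$ in probability, letting $n\to\infty$ along the given sample sizes gives

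$$\frac{M(\alpha)^m\,\lambda^{-m\alpha}\,(\alpha\lambda^m+1-\alpha)-1}{\alpha-1}\geqslant0 . \tag{12}$$

We use (12) at two values of $\alpha$.

First take $\alpha=1/(1-\lambda^m)>1$. The left side of (12) would be negative, so $M(\alpha)$ must be infinite. If $s$ were bounded, $\ell$ would be bounded and $M(\alpha)$ finite. Hence $s$ is unbounded.

Suppose that $\limsup_{x\to+\infty}\kappa<m$. Then, for some $\beta<m\rho$ and all large $x$, we have $s(x-\delta)\geqslant e^{-\beta\delta}s(x)$. Since $\alpha-1=\alpha e^{-m\rho\delta}$, for these $x$

$$(\log \ell^\alpha f)'(x)=\rho-\alpha s(x-\delta)+(\alpha-1)s(x)\leqslant\rho-\alpha\big(e^{-\beta\delta}-e^{-m\rho\delta}\big)s(x).$$

The right side tends to $-\infty$, so $\ell^\alpha f$ is integrable at $+\infty$. It is integrable at $-\infty$ because $\ell$ is increasing. This contradicts $M(\alpha)=\infty$.

Second, take $\alpha=1/2$. Then (12) says that $M(1/2)^m\cosh(m\rho\delta/2)\leqslant1$. We may assume $\mathcal I<\infty$. By the Cauchy–Schwarz inequality,

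$$M(1/2)=1-\tfrac12\int\big(\sqrt{f(x)}-\sqrt{f(x-\delta)}\big)^2dx\geqslant1-\delta^2\mathcal I/8 .$$

Comparing terms of order $\delta^2$ as $\delta\to0$ gives $m^2\rho^2\leqslant m\mathcal I$. □

**Proof of Proposition 1.** The density of $\log Y$ is $f(x)=e^xg(e^x)$.

In (a), $\varphi'$ is positive and increasing. Hence $\rho=1$ and $s(x)=me^{mx}\varphi'(e^{mx})$. So $s'\geqslant ms>0$, and Theorem 2(a) applies.

In (b), $f\propto\exp(x-e^{px})$, so $\rho=1$ and $\kappa\equiv p$. In (c), up to location, $f\propto\exp(\alpha x-e^x)$, so $\rho=\alpha$ and $\kappa\equiv1/\alpha$. Corollary 1 applies in both cases. □

**Proof of Proposition 2.** (a) If $R_m$ is increasing, so is $R_1=R_m(1+F+\dots+F^{m-1})$, and strictly so when $m\geqslant2$. But $R_1$ is symmetric about the center of $f$. Hence $m=1$ and $R_1$ is constant, which means that $F$ is logistic. The converse follows from Theorem 1.

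(b) Either $\rho=\infty$ and Theorem 3(a) applies, or symmetry gives $s<2\rho$ and Theorem 3(b) applies.

(c) For normal noise $\rho=\infty$, so Theorem 3(a) applies. □

**Proof of Proposition 3.** The rule $\sigma$ is feasible, so $W(\nu)\geqslant\sum_j\nu(j)\,U(k+j)$. This proves sufficiency.

For the remaining claims, let $V_a^j(z)$ be the integral over $\pi$ of $u(\theta,a)$ times the density of the report $z$ in state $\theta$ with presample size $k+j$. If $\nu$ puts probability $\eta$ on $j$ and $1-\eta$ on $0$, then

$$W(\nu)=\int\max_a\big[V_a^0(z)+\eta\,\big(V_a^j(z)-V_a^0(z)\big)\big]\,dz .$$

At $\eta=0$ this equals $U(k)$. The difference quotients of the integrand are bounded by the integrable function $\sum_a|V_a^j-V_a^0|$. By Lemma 2, for almost every $z$ all maximizers at $\eta=0$ are equivalent to $\sigma(z)$. Dominated convergence shows that the right derivative at $\eta=0$ is $U(k+j)-U(k)$. If it is negative, then $W(\nu)<U(k)$ for all small $\eta>0$. □
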